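# FULLY EFFICIENT WEIGHTED FITTING, WITH A NORMAL LIMIT UNIFORM OVER ALL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum weighted L2 and robust Kullback–Leibler estimators of Hjort (1994) are robust and asymptotically normal outside the parametric model, but lose efficiency under it. Here their weight function is chosen from the data, by a rule involving neither density estimation nor the sample size. One scoring step then gives a robust estimator which is fully efficient on any prescribed compact parameter set, and asymptotically normal uniformly over *all* distributions. The approximation error, for smooth test functions, is $O(n^{-1/2})$ if an envelope of the score has an exponential moment, and $O(n^{1/q-1/2})$ if it has a moment of order $q>2$. Conversely, no efficient plug-in estimator attains the first rate unless the score has an exponential moment, and no bounded efficient estimator improves the second exponent. For a normal mean, the smallest gross-error bias compatible with the first rate is found up to $O(\varepsilon)$.

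**1. Weighted fitting with self-tuned weights.** Suppose $X_1,\ldots,X_n$ is a sample from an arbitrary distribution $F$, with empirical distribution $F_n$. The model consists of distributions $P_\theta$ with positive densities $f_\theta$, for $\theta$ in an open subset of $\mathbb R^d$. Write $u_\theta$ for the score, $J(\theta)$ for the information matrix, $\psi_\theta=J(\theta)^{-1}u_\theta$ for the efficient influence function, and $Fh=\int h\,dF$.

Both methods of Hjort (1994) solve
$$\int Ku_\theta\,(dF_n-dP_\theta)=0. \tag{1.1}$$
For weighted L2 fitting $K=wf_\theta$, and for robust Kullback–Leibler fitting $K$ is a kernel. His main result is a normal limit at each fixed $F$ having a unique, nondegenerate least false parameter. Under the model the limiting covariance generally exceeds $J^{-1}$. Without uniqueness the limit can fail, as it does for the minimum L2 estimator of a normal mean at two equal and distant atoms. We remove both the efficiency loss and the conditions on $F$.

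Fix a compact parameter set $\Theta_0$ and an open set $\Theta_1\supset\Theta_0$. On $\Theta_1$, assume that $\theta$ is identifiable, that $\log f_\theta(x)$ is $C^3$ in $\theta$, and that $J$ is nonsingular and $C^2$. Assume also that there are an envelope $U(x)\ge2$ and a constant $A$ with
$$|\psi_\theta|\le U,\qquad |\partial_\theta^j\log f_\theta|\le CU^j\quad(j=1,2,3),\qquad P_\theta\Gamma(U)\le A/2 . \tag{1.2}$$
Here $\Gamma$ is a convex $C^1$ function on $[1,\infty)$, with $\Gamma(1)=1$, such that $\Gamma(y)/y^2$ increases to infinity. Thus
$$\Gamma(y)\ge y^2,\qquad \Gamma'(y)\ge2\Gamma(y)/y. \tag{1.3}$$
By de la Vallée-Poussin's criterion, such a $\Gamma$ exists whenever $U^2$ is uniformly integrable under the $P_\theta$. Constants $C$ never depend on $F$ or $n$.

The accuracy of the limit theorem will be governed by
$$r_n=\sup\bigl\{\Gamma(y)/\Gamma'(y)+y^2/\Gamma(y)^{1/2}:\ \Gamma(y)\le n\bigr\}.$$
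Always $1\le r_n\le\frac32\Gamma^{-1}(n)=o(\sqrt n)$. The choice $\Gamma(y)=y^q$, $q>2$, gives $r_n=O(n^{1/q})$. The choice $\Gamma(y)=y^2e^{c(y-1)}$ gives $r_n=O(1)$, and is available, for small $c$, in every regular exponential family.

We need a preliminary estimator, which may be quite inefficient.

**Lemma.** *There are a bounded vector function $g$ and a compactly supported $C^2$ map $\lambda$ such that $\tilde\theta(F)=\lambda(Fg)$ satisfies $\tilde\theta(P_\theta)=\theta$ on $\Theta_0$.*

*Proof.* By Scheffé's lemma and uniform integrability, $\theta\mapsto U^2f_\theta$ is continuous in $L^1$. Up to a constant it dominates the first two derivatives of $f_\theta$, so $P_\theta g$ is $C^2$ for bounded $g$.

The choice $g=u_\theta/(1+|u_\theta|)$ makes this map a local diffeomorphism at $\theta$. The indicator of $\{f_\theta>f_{\theta'}\}$ separates all pairs near a given pair $\theta\ne\theta'$. By compactness, finitely many such functions together make $\theta\mapsto P_\theta g$ an injective immersion on a compact neighbourhood of $\Theta_0$. The inverse function theorem gives local left inverses, and a partition of unity joins them. ∎

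Multiply $\psi_\theta$ by a smooth cut-off in $\theta$, with values in $[0,1]$, equal to one near $\Theta_0$ and compactly supported in $\Theta_1$. Expressions containing $\psi_\theta$ are then defined on all of $\mathbb R^d$, being zero outside $\Theta_1$.

Choose a smooth nonincreasing $\chi$ which is one on $[0,A]$ and zero on $[2A,\infty)$. The weight function is
$$K_F(x)=\frac2{U(x)}\int_{U(x)/2}^{U(x)}\chi(H(y))\,dy,\qquad H(y)=F\,\Gamma(U\wedge y). \tag{1.4}$$
Downweighting thus starts at the level where the censored moment $H(y)$ becomes too large for the model. The estimator is $\hat\theta=T(F_n)$, where
$$T(F)=\tilde\theta(F)+\Psi(\tilde\theta(F),F),\qquad \Psi(\theta,F)=\int K_F\psi_\theta\,(dF-dP_\theta). \tag{1.5}$$
This is one scoring step for (1.1).

Earlier work has largely treated efficiency and uniformity separately. The density power divergences of Basu, Harris, Hjort and Jones (1998) reduce the efficiency loss without removing it. Roy, Basu, Ghosh and Basu (2026) optimise variance against breakdown point in a wider class. Robustness with full efficiency is achieved by minimum disparity methods (Beran, 1977; Lindsay, 1994), adaptive reweighting (Gervini and Yohai, 2002) and $\rho$-estimation (Baraud, Birgé and Sart, 2017). To my knowledge none of these has a normal limit theory covering all $F$.

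Uniform limit theorems are given by Davies (1998), Salibián-Barrera and Zamar (2004) and Dudley, Sidenko and Wang (2009). They concern bounded influence functions, which exclude efficiency when the score is unbounded. A truncation point growing with $n$ restores efficiency (cf. Beran, 1981), but outside the model the target then moves with $n$.

The rule (1.4) is related to two earlier ideas. Bondell and Stefanski (2013) downweight only when a moment constraint is violated, and Wang, Zheng, Zhou and Zhou (2021) tune Huber's estimator by a censored moment equation.

**2. Influence function.** It is convenient to cut the score into layers. For $y\ge1$ put
$$\varphi_{\theta,y}=\frac{2\psi_\theta}{U}\,1\{y<U\le2y\},\qquad s(\theta,y)=(F-P_\theta)\varphi_{\theta,y},\qquad t(y)=F(U>y).$$
Then
$$K_F\psi_\theta=\int_1^\infty\chi(H)\varphi_{\theta,y}\,dy,\qquad \Psi=\int_1^\infty\chi(H)s\,dy,\qquad dH=\Gamma't\,dy. \tag{2.1}$$
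Dots will denote derivatives in $\theta$. By (1.2), for $j=0,1,2$,
$$|\partial_\theta^j\varphi_{\theta,y}|\le Cy^j1\{U>y\},\qquad |\partial_\theta^js|\le Cy^j\{t(y)+P_\theta(U>y)\}.$$
Since $\int\Gamma'(y)P_\theta(U>y)\,dy\le A$, we obtain the basic bound
$$\int_{\{H\le3A\}}\Gamma'(y)\bigl\{t+|s|+|\dot s|/y+|\ddot s|/y^2\bigr\}\,dy\le C . \tag{2.2}$$
It holds for every $\theta$ and every distribution, empirical ones included. With (1.3) it shows that $\Psi$ is $C^1$ in $\theta$, and that $\Psi$, $\dot\Psi$ and $T$ are bounded.

Differentiating (1.5) towards a point mass gives the influence function $I(F,x)=\ell(x)-F\ell$, where
$$\ell(x)=({\rm Id}+\dot\Psi)\lambda'(Fg)g(x)+K_F(x)\psi_\theta(x)+\int_1^\infty\chi'(H)\,s\,\Gamma(U(x)\wedge y)\,dy \tag{2.3}$$
and $\theta=\tilde\theta(F)$. The last term accounts for estimation of the weights.

Let $b=\sup\{y:H(y)\le2A\}\le\infty$. From (1.4), $K_FU\le U\wedge b$. By (2.2), convexity and (1.3), the last term of (2.3) is at most
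$$C\sup_{y\le b}\Gamma(U\wedge y)/\Gamma'(y)\le C(U\wedge b).$$
Hence
$$|I(F,x)|\le C\,(U(x)\wedge b),\qquad F\,\Gamma(U\wedge b)\le2A. \tag{2.4}$$
In particular the covariance matrix $V(F)$ of $I(F,X)$ is bounded over all $F$.

At $F=P_\theta$, $\theta\in\Theta_0$, we have $H\le A/2$. Therefore $K_F=1$, $s=0$ and $\dot\Psi=-P_\theta\psi_\theta u_\theta'=-{\rm Id}$. This gives
$$T(P_\theta)=\theta,\qquad I(P_\theta,x)=\psi_\theta(x),\qquad V(P_\theta)=J(\theta)^{-1}. \tag{2.5}$$

**3. Limit distribution.** For random vectors $Y,Z$, let $d(Y,Z)$ be the supremum of $|Eh(Y)-Eh(Z)|$ over real functions $h$ whose derivatives of orders one, two and three have norm at most one. Convergence in $d$ implies convergence in distribution and convergence of means.

**Theorem 1.** *Under the conditions of Section 1, for every distribution $F$ and every $n$,*
$$E_F\Bigl|\hat\theta-T(F)-\frac1n\sum_{i=1}^nI(F,X_i)\Bigr|\le\frac{Cr_n}n, \tag{3.1}$$
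$$d\bigl(\sqrt n\{\hat\theta-T(F)\},\ \mathcal N\{0,V(F)\}\bigr)\le\frac{Cr_n}{\sqrt n}. \tag{3.2}$$
*By (2.5), the estimator is Fisher consistent and fully efficient on $\Theta_0$.*

*Proof.* Put $\theta=\tilde\theta(F)$ and $\delta=\tilde\theta(F_n)-\theta$. Since $g$ and the derivatives of $\lambda$ are bounded,
$$E|\delta-\lambda'(Fg)(F_n-F)g|\le C/n,\qquad E|\delta|^4\le C/n^2. \tag{3.3}$$
Let $H_n$ be $H$ computed from $F_n$. A prefix $\Delta$ denotes the change in a quantity when $F_n$ replaces $F$, with $\theta$ held fixed.

Define the nonrandom levels
$$y_n=\Gamma^{-1}(n)\le\sqrt n,\qquad z=y_n\wedge\sup\{y:H(y)\le3A\}.$$
For $y\le y_n$, (1.3) gives
$$\Gamma/\Gamma'\le r_n,\quad y\sqrt\Gamma/\Gamma'\le r_n,\quad y^2/\Gamma'\le y^3/\Gamma\le r_n,\quad y^4/\Gamma'\le yr_n^2. \tag{3.4}$$
Write $\Psi=\Psi_0+\Psi_1$, splitting the integral in (2.1) at $z$, and split the layer integrals in (2.3) in the same way.

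*Step 1: variances.* Let $v(y)={\rm Var}_F\,\Gamma(U\wedge y)$. Then
$$E(\Delta H)^2=v/n,\qquad E|\Delta s|^2\le Ct/n,\qquad E|\Delta\dot s|^2\le Cy^2t/n.$$
For $y\le z$ we have $v\le\Gamma H\le3A\Gamma$. Also
$$v(y)\le F\,\Gamma(U\wedge y)^2-1=2\int_1^y\Gamma\,dH,$$
so Fubini's theorem gives $\int_1^zv\,\Gamma'\Gamma^{-2}\,dy\le6A$. By Cauchy–Schwarz,
$$\int_1^z\sqrt{vt}\,dy=\int_1^z\frac\Gamma{\Gamma'}\Bigl(\frac{v\Gamma'}{\Gamma^2}\Bigr)^{1/2}(\Gamma't)^{1/2}\,dy\le Cr_n. \tag{3.5}$$

*Step 2: the layers above $z$ are negligible.* By (2.2), $|\Psi_1|\le C/\Gamma'(z)$ at every parameter value and every distribution.

Suppose $z=y_n$. This bound is then at most $Cr_n/n$. The corresponding part of $n^{-1}\sum I(F,X_i)$ is
$$\dot\Psi_1\lambda'(Fg)(F_n-F)g+\int_z^\infty\{\chi(H)\Delta s+\chi'(H)s\,\Delta H\}\,dy .$$
Here $|\dot\Psi_1|\le Cz^2/\Gamma(z)\le Cr_n/\sqrt n$, while $E|\Delta s|\le Ct$ and $E|\Delta H|\le2H$. By (2.2) the whole expression has mean norm at most $Cr_n/n$.

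Suppose instead $z<y_n$. Then $H(z)=3A$, so $\Psi_1(\cdot,F)$ and the last display vanish. Moreover $\Psi_1(\cdot,F_n)$ vanishes unless $H_n(z)<2A$. By Chebyshev's inequality that event has probability at most $C\Gamma(z)/n$. Its contribution is at most $C\Gamma(z)/\{n\Gamma'(z)\}\le Cr_n/n$.

*Step 3: the layers below $z$, at fixed $\theta$.* After subtracting the linear terms from $\Delta\Psi_0$ there remains
$$\int_1^z\bigl[\Delta\chi(H)\,\Delta s+s\{\Delta\chi(H)-\chi'(H)\Delta H\}\bigr]\,dy.$$
Its mean norm is at most $Cn^{-1}\int_1^z(\sqrt{vt}+\Gamma|s|)\,dy$. This is at most $Cr_n/n$ by (3.5), (2.2) and (3.4).

*Step 4: the effect of $\delta$.* By (2.2) and (3.4), $|\ddot\Psi_0|\le Cr_n$ everywhere. Hence
$$\Psi_0(\theta+\delta,F_n)-\Psi_0(\theta,F_n)=\dot\Psi_0(\theta,F)\delta+(\Delta\dot\Psi_0)\delta+O(r_n|\delta|^2).$$
In view of (3.3), it remains to prove $E|\Delta\dot\Psi_0||\delta|\le Cr_n/n$. Write
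$$\Delta\dot\Psi_0=\int_1^z\chi(H)\Delta\dot s\,dy+\int_1^z\Delta\chi(H)\,\dot s\,dy+\int_1^z\Delta\chi(H)\,\Delta\dot s\,dy .$$
The first integral is a centred sample mean of a function bounded by $C(U\wedge z)^2\le Cr_n\Gamma(U\wedge z)^{1/2}$. Its $L^2$ norm is thus at most $Cr_n/\sqrt n$. The second has $L^2$ norm at most $Cn^{-1/2}\int_1^z\sqrt\Gamma\,|\dot s|\,dy\le Cr_n/\sqrt n$. Cauchy–Schwarz and (3.3) dispose of both.

For the third, $|\Delta\chi(H)|\le\min(1,C|\Delta H|)$ gives
$$|\Delta\chi(H)|\,|\delta|\le C|\Delta H|/y+y|\delta|^2 .$$
Its contribution is therefore at most
$$Cn^{-1}\int_1^z\sqrt{vt}\,dy+Cn^{-3/2}\int_1^zy^2\sqrt t\,dy.$$
The last integral is at most $(3A)^{1/2}(\int_1^zy^4/\Gamma'\,dy)^{1/2}\le Cr_nz\le Cr_n\sqrt n$. Together with (3.5), this proves (3.1).

*Step 5: normal approximation.* By (3.1), replacing $\sqrt n\{\hat\theta-T(F)\}$ by $n^{-1/2}\sum I(F,X_i)$ costs at most $Cr_n/\sqrt n$ in $d$. Now replace the summands one at a time by normal vectors with the same covariance, as in Lindeberg's method. With $Y=U\wedge b$, Taylor's formula and (2.4) bound the cost by
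$$C\,F\{Y^2\min(1,Y/\sqrt n)\}+C/\sqrt n.$$
If $Y\le y_n$ then $Y^3\le r_n\Gamma(Y)$. If $Y>y_n$ then $Y^2\le\Gamma(Y)y_n^2/n\le\Gamma(Y)r_n/\sqrt n$. Since $F\,\Gamma(Y)\le2A$, (3.2) follows. ∎

**4. Gross errors and standard errors.** Let $F=(1-\varepsilon)P_\theta+\varepsilon G$, with $\theta\in\Theta_0$ and $G$ arbitrary. Since $\tilde\theta(F)-\theta=O(\varepsilon)$ and $\dot\Psi$ is bounded,
$$T(F)-\theta=\varepsilon\,(G-P_\theta)(K_F\psi_\theta)+O(\varepsilon).$$
Now $K_F|\psi_\theta|\le U\wedge b$, and $G\,\Gamma(U\wedge b)\le2A/\varepsilon$ by (2.4). Jensen's inequality yields
$$\sup_G|T(F)-\theta|\le\varepsilon\,\Gamma^{-1}(2A/\varepsilon)+C\varepsilon . \tag{4.1}$$
The maximum bias is thus always $o(\sqrt\varepsilon)$. It is $O(\varepsilon\log(1/\varepsilon))$ under an exponential moment.

The covariance matrix can also be estimated uniformly:
$$\sup_FE_F|V(F_n)-V(F)|\to0. \tag{4.2}$$
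To see this, let $\ell_L$ be (2.3) with all layer integrals stopped at $L$. The omitted part of the first term is $O(L^2/\Gamma(L))$. That of the second is at most $Y1\{Y>L\}$, with $Y=U\wedge b$. That of the third has $L^2(F)$ norm at most $C\sup_{y\ge L}\sqrt\Gamma/\Gamma'$. Hence, for every distribution,
$$F|\ell-\ell_L|^2\le CL^2/\Gamma(L).$$
For fixed $L$, the function $\ell_L$ is bounded. Replacing $F$ by $F_n$ changes it, uniformly in $x$, by at most
$$C_L\Bigl\{|(F_n-F)g|+\int_1^L(|\Delta H|+|\Delta s|+|\Delta\dot s|)\,dy\Bigr\},$$
which has mean $O(n^{-1/2})$ uniformly in $F$. Letting first $n$ and then $L$ grow proves (4.2). The same argument shows that $V$ is uniformly continuous in total variation.

Consequently, Wald intervals for $a'T(F)$ have asymptotically correct coverage uniformly over all $F$ with $a'V(F)a$ bounded away from zero. This includes a full total variation neighbourhood of $\{P_\theta:\theta\in\Theta_0\}$. Under the model the intervals are asymptotically as short as those from maximum likelihood.

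**5. What cannot be improved.** Consider real estimators $\hat\theta_n$ of any real functional $T$ defined on all distributions. Suppose that for some $0\le\kappa<\frac12$ and some variances $V(F)$,
$$d\bigl(\sqrt n\{\hat\theta_n-T(F)\},\ \mathcal N\{0,V(F)\}\bigr)\le Cn^{\kappa-1/2}\quad\hbox{for all }F,n. \tag{5.1}$$
Suppose also that under one distribution $P$,
$$\sqrt n\{\hat\theta_n-T(P)\}=n^{-1/2}\sum_{i=1}^n\psi(X_i)+o_P(1),\qquad P\psi=0,\quad P\psi^2<\infty.$$
For an efficient estimator this holds with $P=P_\theta$ and $\psi$ any coordinate of $\psi_\theta$.

**Theorem 2.** *(a) Let $\hat\theta_n=T(F_n)$. If $\kappa=0$, then $Pe^{c|\psi|}<\infty$ for some $c>0$. If $\kappa>0$, then $P(|\psi|>y)\le Cy^{-1/\kappa}$. Moreover, for every event $B$ with $0<P(B)=\varepsilon\le\frac12$,*
$$\bigl|T\bigl((1-\varepsilon)P+\varepsilon P(\cdot\,|B)\bigr)-T(P)-P(\psi1_B)\bigr|\le C\varepsilon^{1-\kappa}. \tag{5.2}$$

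*(b) Let $\hat\theta_n$ be any uniformly bounded sequence of estimators. Then $P|\psi|^q<\infty$ for every finite $q<1/\kappa$.*

The proof adapts the idea behind inverse theorems for Bernstein polynomials (Berens and Lorentz, 1972). It uses iterated resampling, akin to the bootstrap chains of Koltchinskii (2021).

*Proof.* The test function $h(x)=x$ shows that the bias $\beta_n(F)=E_F\hat\theta_n-T(F)$ satisfies $|\beta_n|\le Cn^{\kappa-1}$. Put
$$F^a=(1-a)P+aP(\cdot\,|B),\qquad D(a)=\{T(F^a)-T(P)\}/a .$$
By Le Cam's third lemma, under $F^a$ with $a=n^{-1/2}$ the variable $\sqrt n\{\hat\theta_n-T(P)\}$ has a normal limit with mean $P(\psi1_B)/\varepsilon$. By (5.1), subtracting $D(n^{-1/2})$ makes it asymptotically a centred normal. Comparing characteristic functions gives
$$D(n^{-1/2})\to P(\psi1_B)/\varepsilon. \tag{5.3}$$

(a) First, $T$ is bounded on point masses. Convolution with the standard normal density changes a 1-Lipschitz function by at most one and makes it admissible for $d$. Thus the Wasserstein distance is at most $d+2$. An equally weighted two-point law with gap $L$ has Wasserstein distance at least $cL$ from every normal law, by scaling. Apply (5.1) with $n=1$ to an equal mixture of two point masses, and the claim follows.

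Let $N$ be a power of two. Draw $N$ observations from $F$, resample $N/2$ of these with replacement, then $N/4$ from the resample, and so on. Denote the empirical distribution at size $m$ by $F^{[m]}$. Telescoping gives
$$T(F)+\beta_N(F)=E\,T(F^{[1]})-\sum_{m=2,4,\ldots,N}E\,\beta_{m/2}(F^{[m]}).$$
The measure $F^{[m]}$ involves at most $m$ original observations, whose indices and multiplicities are independent of their values. Averaging over the multiplicities, we obtain
$$T(F)+\beta_N(F)=\sum_{m=1,2,4,\ldots,N}\int h_{m,N}\,dF^{\otimes m},\qquad |h_{m,N}|\le Cm^{\kappa-1}, \tag{5.4}$$
with kernels that do not depend on $F$.

Let $G_m(a)$ be the $m$th term at $F=F^a$, and let $D_m(a)=\{G_m(a)-G_m(0)\}/a$. Differentiating the product measure gives $|G_m'|\le Cm^\kappa$ and $|G_m''|\le Cm^{\kappa+1}$. The Kullback–Leibler divergence of $F^a$ from $P$ is at most its chi-squared divergence, which is at most $a^2/\varepsilon$. Using Pinsker's inequality for the product measures as well, we get, for $0<a\le\varepsilon$,
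$$|D_m(a)|\le Cm^{\kappa-1}\min\{m,(m/\varepsilon)^{1/2}\},\qquad |D_m(a)-D_m(\varepsilon)|\le C\varepsilon m^{\kappa+1}. \tag{5.5}$$
Sum over powers of two, splitting at $m=1/\varepsilon$, and let $N\to\infty$. Above the split use only the first bound, which is summable because $\kappa<\frac12$. The result is
$$|D(a)-D(\varepsilon)|\le C\varepsilon^{-\kappa},\qquad |D(a)|\le\begin{cases}C\log(1/\varepsilon),&\kappa=0,\\ C\varepsilon^{-\kappa},&\kappa>0.\end{cases}$$
With (5.3), the first inequality is (5.2). The second bounds $|P(\psi1_B)|/P(B)$. Taking $B=\{\psi>y\}$ and $B=\{\psi<-y\}$, for large $y$, gives the tail bounds.

(b) Now put $G_1(a)=E_{F^a}\hat\theta_1$ and $G_m(a)=E_{F^a}(\hat\theta_m-\hat\theta_{m/2})$ for $m=2,4,\ldots$. These sum to $T(F^a)$, and $|G_m|\le Cm^{\kappa-1}$. Boundedness of the estimators gives $|G_m^{(k)}|\le C_km^k$ on $[0,1]$.

On $[0,\varepsilon]$ we also have $|G_m^{(k)}|\le C_k(m/\varepsilon)^{k/2}$. Indeed, the score for $a$ has mean zero and variance at most $2/\varepsilon$ there. The $k$th derivative of the likelihood, divided by the likelihood, is $k!$ times a sum of $\binom mk$ orthogonal products of $k$ such scores.

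On an interval of length $l$, the Landau–Kolmogorov inequality for supremum norms states that
$$\|G'\|\le C_k\bigl(\|G\|/l+\|G\|^{1-1/k}\|G^{(k)}\|^{1/k}\bigr).$$
Use it on $[0,1]$ for $m\le1/\varepsilon$ and on $[0,\varepsilon]$ otherwise. This gives the first bound of (5.5) with $\kappa'=\kappa+(1-\kappa)/k$ in place of $\kappa$. For all large $k$ it follows as before that $P(|\psi|>y)\le C_ky^{-1/\kappa'}$. Since $\kappa'\to\kappa$, this proves (b). ∎

Theorem 1 restricts the envelope, while Theorem 2 concerns the score itself. They match whenever these have comparable tails. For example, consider observations $(Z,\theta Z+e)$, with $e$ standard logistic and independent of $Z$, and $0<EZ^2<\infty$. The score is $Z\tanh(e/2)$, and $U=2+|Z|/J$ is an envelope.

In this model an efficient plug-in estimator with uniform error $O(n^{-1/2})$ exists *if and only if* $Z$ has an exponential moment. If $q^*=\sup\{q:E|Z|^q<\infty\}$ lies in $(2,\infty)$, the infimum of attainable error exponents is exactly $1/q^*-\frac12$. This holds over all bounded efficient estimators, including those with bias corrections or tuning that depends on $n$.

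**6. The normal model.** For the univariate normal, Hjort's unweighted L2 estimators of $\mu$ and $\sigma$ have limiting variances $1.5396\,\sigma^2$ and $0.9241\,\sigma^2$. His robust Kullback–Leibler method, with a bandwidth of two standard deviations, gives $1.063\,\sigma^2$ and $0.563\,\sigma^2$. The estimator (1.5) gives $\sigma^2$ and $\frac12\sigma^2$, with $r_n=O(1)$. More can be said, in any dimension.

*6.1. The smallest possible bias for a mean.* Take $P_\theta=\mathcal N\{\theta,{\rm Id}\}$, with $\Theta_1$ bounded. Let
$$c=2+\sup_{\Theta_1}|\theta|,\qquad U(x)=|x|+c,\qquad \Gamma(y)=y^2\exp\{\tfrac12(y-2c)_+^2\}.$$
Since $U-2c\le|x-\theta|-2$, condition (1.2) holds, and $r_n=O(1)$. By (4.1) the maximum bias is at most
$$\varepsilon\sqrt{2\log(1/\varepsilon)}+O(\varepsilon). \tag{6.1}$$

Conversely, take any efficient plug-in estimator satisfying (5.1) coordinatewise with $\kappa=0$. Apply (5.2) to its first coordinate, with $B=\{x_1-\theta_1>z_\varepsilon\}$, where $z_\varepsilon$ is the upper $\varepsilon$ point of the standard normal. Since
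$$P(\psi1_B)\ge\varepsilon z_\varepsilon=\varepsilon\sqrt{2\log(1/\varepsilon)}+O(\varepsilon),$$
its maximum bias is at least (6.1). Thus (1.5) is bias-optimal in this class, up to $O(\varepsilon)$.

*6.2. Unrestricted location and covariance matrix.* For the full normal model the compact set $\Theta_0$ can be dispensed with, at the price of local uniformity. Use $\theta=(\mu,\log\Sigma)$. On each compact set, (1.2) holds with $U=C(1+|x|^2)$ and an exponential $\Gamma$.

Let $g(x)=e^{-|x|^2/2}\bar x\bar x'$, where $\bar x=(1,x')'$. Then $Fg$ lies in the cone $\mathcal O$ of positive definite matrices exactly when $F$ is not carried by a hyperplane. Under $P_\theta$, the measure weighted by $e^{-|x|^2/2}$ has mass and normalised covariance
$$|{\rm Id}+\Sigma|^{-1/2}\exp\{-\tfrac12\mu'({\rm Id}+\Sigma)^{-1}\mu\},\qquad ({\rm Id}+\Sigma^{-1})^{-1}.$$
Hence $\theta$ stays in a compact set whenever $P_\theta g$ stays in a compact subset of $\mathcal O$.

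Take a smooth, locally finite partition of unity $w_j$ on $\mathcal O$, with compact supports. Let $T_j$ be (1.5) for the compact set $\{\theta:P_\theta g\in{\rm supp}\,w_j\}$, or zero if that set is empty. Put
$$T(F)=\sum_jw_j(Fg)\,T_j(F),$$
with $T(F)=0$ if $Fg\notin\mathcal O$. Since $\sum w_j=1$, this functional satisfies (2.5) for *every* $(\mu,\Sigma)$.

Let $Fg$ range over a compact subset of $\mathcal O$. By Hoeffding's inequality, a fixed finite set of terms accounts for $T(F_n)$ except with exponentially small probability. The expansion (3.1) passes to this finite sum, because each cross term $\Delta w_j\,\Delta T_j$ has mean norm $O(1/n)$. Step 5 then gives (3.2), with error $O(n^{-1/2})$, for test functions that are also bounded by one.

The bound is in particular uniform over every gross-error neighbourhood, of any radius $\varepsilon<1$, of any distribution not carried by a hyperplane. The construction is not affine equivariant.
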